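# The Values of the Adversarial Clique Game: three scenarios reach every large algebraic number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Motzkin–Straus program encodes an integer, the clique number. We ask which numbers are encoded by its adversarial version, where the graph is chosen by an opponent from a finite list of scenarios. With two scenarios, the regularized max-min game returns the common clique number. We prove that with three scenarios it returns every sufficiently large real algebraic number. If missing edges carry an algebraic penalty $\beta\ge0$, the first statement holds for up to $2\beta+2$ scenarios and the second from $2\beta+3$ scenarios on. For rational $\beta$ and arbitrarily many scenarios, the numbers that occur are exactly the algebraic numbers in $[1,\infty)$. The main tool is a construction of singular tree matrices whose kernel vectors are localized uniformly in an algebraic parameter.

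## 1 Introduction

We write $[k:l]$ for $\{k,\dots,l\}$, $\mathbf e$ for the all-ones vector, $\mathsf E=\mathbf e\mathbf e^\top$, and $\Delta^V=\{\mathbf x\in\mathbb R^V_+:\mathbf e^\top\mathbf x=1\}$. For a simple graph $\mathcal G$ on $V$ with adjacency matrix $\mathsf A_{\mathcal G}$ and clique number $\omega(\mathcal G)$, Motzkin and Straus [9] proved that

$$\max_{\mathbf x\in\Delta^V}\mathbf x^\top\mathsf A_{\mathcal G}\mathbf x=1-\frac1{\omega(\mathcal G)}.\tag{1}$$

Bomze [3] removed the spurious solutions of (1) by adding $\frac12\mathsf I$ to the matrix. The optimal value then becomes $1-1/(2\omega(\mathcal G))$.

Bomze, Faccio, Rinaldi and Spisso [4] turned the regularized program into a game. A seeker picks $\mathbf x$, and an adversary answers with the worst of $m$ graphs on $V$. They observed that the value of this game need not correspond to a clique common to all the graphs. To restore the correspondence, they added a penalty on missing edges and then semicontinuous variables. We study the game before the last step and ask: **which values can it take, and how does the answer depend on the number of scenarios?**

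Robust quadratic problems over the simplex were studied in [5], with conditions under which they reduce to a single standard quadratic problem. The closest result on our question that we know concerns three-player games with $0/1$ payoffs. Hansen, Hansen, Miltersen and Sørensen [8] showed that the minmax value is rational if the maximizing player has two actions, and can be irrational with three. Their support reduction also shows that only finitely many values occur for each fixed number of actions.

Arbitrary algebraic numbers are known to arise as equilibrium payoffs [6] and as values of absorbing games [1]. Those constructions may choose rational payoffs and action sets to suit the target. Here the entries are fixed and the adversary has three actions.

### 1.1 Preliminary formulation

Let $\mathcal U=\{\mathsf U_1,\dots,\mathsf U_m\}$ with $\mathsf U_i=\frac12\mathsf I+\mathsf A_{\mathcal G_i}$. Let $\mathsf B_i=\mathsf E-\frac12\mathsf I-\mathsf U_i$ be the adjacency matrix of the complement of $\mathcal G_i$. For $\beta\ge0$, consider

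$$\operatorname{val}_\beta(\mathcal U)=\max_{\mathbf x\in\Delta^V}\ \min_{i\in[1:m]}\ \mathbf x^\top(\mathsf U_i-\beta\mathsf B_i)\mathbf x .\tag{2}$$

For $\beta=0$ this is problem (4) of [4]. For $\beta>0$ it uses the payoff (5) of [4]. Put

$$t=2(1+\beta),\qquad \Phi(\mathbf x)=\|\mathbf x\|^2+t\max_i\mathbf x^\top\mathsf B_i\mathbf x,\qquad \omega_\beta(\mathcal U)=\frac1{\min_{\Delta^V}\Phi}.\tag{3}$$

Then $\operatorname{val}_\beta(\mathcal U)=1-1/(2\omega_\beta(\mathcal U))$, so we call $\omega_\beta(\mathcal U)$ the *game clique number*. We write $\omega(\mathcal U)$ for the size of a largest common clique.

Let $\Omega_\beta(m)$ be the set of game clique numbers obtained with at most $m$ scenarios, on graphs of any order. Let $\mathbb A$ be the field of real algebraic numbers. If $\beta\in\mathbb A$, then $\Omega_\beta(m)\subseteq\mathbb A$, by quantifier elimination over real closed fields [2].

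As an example, split a perfect matching of $\mathcal K_{10}$ into sets of one, two and two edges, and let each of three scenarios delete one set. Then $\omega(\mathcal U)=5$, while $\omega_0(\mathcal U)=\frac25(9+4\sqrt2)$. This is verified after Lemma 1.

### 1.2 Contributions

We determine the values in three regimes.

- If $m\le2\beta+2$, then $\Omega_\beta(m)=\{1,2,3,\dots\}$ (Theorem 1).
- If $\beta\in\mathbb A$ and $m\ge2\beta+3$, then $\Omega_\beta(m)$ coincides with $\mathbb A$ on a half-line (Theorem 2). Whenever $2\beta$ is an integer, one additional scenario therefore takes us from the integers to all large algebraic numbers.
- If $\beta$ is rational, then $\bigcup_m\Omega_\beta(m)=\mathbb A\cap[1,\infty)$ (Theorem 3).

The second statement is the main result. Its half-line does not depend on the degree or the height of the number to be represented. In particular, the unpenalized game with three scenarios takes every algebraic value in some interval $[1-\varepsilon,1)$.

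The proof uses the classical recursion for eigenvectors of trees. Salez [10] used this recursion to show that every totally real algebraic integer is a tree eigenvalue; see [7] for its use under degree constraints. The idea of expanding a number greedily along a path comes from Shearer's theorem that spectral radii of caterpillars are dense in a half-line [11]. We need more than either method gives: an exact extreme eigenvalue, for a parameter that may have non-real conjugates, with a uniformly localized eigenvector.

Section 2 treats few scenarios. Section 3 constructs the trees, and Section 4 turns them into games. Section 5 lists what remains open.

## 2 Few scenarios lead to the common clique number

### 2.1 An equilibrium certificate

In the following lemma, $(a_1/t,\dots,a_m/t)$ is an optimal mixed strategy of the adversary.

**Lemma 1.** *Let $a_1,\dots,a_m\ge0$ have sum $t$, and suppose that $\mathsf M=\mathsf I+\sum_ia_i\mathsf B_i$ is positive semidefinite. Let $\mathbf z\ge0$ satisfy $\mathsf M\mathbf z=\mathbf e$, and suppose that the* loads *$q_i=\mathbf z^\top\mathsf B_i\mathbf z$ are all equal. Then $\omega_\beta(\mathcal U)=\mathbf e^\top\mathbf z$.*

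*Proof.* For $\mathbf x\in\Delta^V$, the Cauchy–Schwarz inequality gives
$$1=(\mathbf x^\top\mathsf M\mathbf z)^2\le(\mathbf x^\top\mathsf M\mathbf x)(\mathbf z^\top\mathsf M\mathbf z)\le\Phi(\mathbf x)\,\mathbf e^\top\mathbf z .$$
Both inequalities are equalities at $\mathbf x=\mathbf z/\mathbf e^\top\mathbf z$. ∎

Suppose that the scenarios delete disjoint parts of a perfect matching, of sizes $k_1,\dots,k_m$, and that all $a_i\le1$. Then $\mathsf M\succeq0$. Each edge deleted by scenario $i$ contributes $2/(1+a_i)$ to $\mathbf e^\top\mathbf z$ and $2/(1+a_i)^2$ to $q_i$. The example of Section 1.1 follows by taking $1+a_i=5\sqrt{k_i}/(1+2\sqrt2)$.

### 2.2 The range of exactness

The bound $\beta\ge m/2-1$ appears in [4, Proposition 1] as a sufficient condition for maximal common cliques to give KKT points. It is also the exact threshold for the value.

**Theorem 1.** *For every $\mathcal U$ with at most $m$ scenarios,*
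$$\omega(\mathcal U)\le\omega_\beta(\mathcal U)\le\max\{1,m/t\}\,\omega(\mathcal U).$$
*The identity $\omega_\beta(\mathcal U)=\omega(\mathcal U)$ holds for all such $\mathcal U$ if and only if $m\le t$. In that case $\Omega_\beta(m)=\{1,2,3,\dots\}$.*

*Proof.* The uniform vector on a largest common clique has $\Phi=1/\omega(\mathcal U)$, which gives the first inequality. Let $\mathsf B$ be the entrywise maximum of the $\mathsf B_i$. Since $\mathsf B\le\sum_i\mathsf B_i$, applying (1) to the graph of common edges gives
$$\Phi(\mathbf x)\ge\|\mathbf x\|^2+\tfrac tm\,\mathbf x^\top\mathsf B\mathbf x\ge\min\{1,t/m\}\,\mathbf x^\top(\mathsf I+\mathsf B)\mathbf x\ge\frac{\min\{1,t/m\}}{\omega(\mathcal U)} .$$
Complete graphs realize all positive integers. If $m>t$, let each scenario delete a different edge of a perfect matching of $\mathcal K_{2m}$. Lemma 1 with $a_i=t/m$ gives $\omega_\beta(\mathcal U)=2m^2/(m+t)>m=\omega(\mathcal U)$. ∎

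## 3 Every algebraic parameter admits a closed tree of bounded mass

### 3.1 Preliminaries

Throughout this section, $\xi\in(1,\frac54]$ is algebraic, $\eta=1/\xi$, and $K=\mathbb Q(\xi)$.

**Definition 1.** Our trees are finite and rooted. Each vertex $v$ has a *type* $\ell_v\in\{\xi,\eta\}$, an integer $n_v\in[0:6]$, and a *weight* $\phi_v>0$. Each tree has a *slack*. These objects are generated by two rules.

- A single vertex $v$, with any $\ell_v$ and $n_v$, is a tree with weight $1$ and slack $\ell_v+n_v$.
- Let $T,T'$ be trees with slacks $p,p'$, where $p'>0$. Make the root of $T'$ a child of the root of $T$, and divide the weights of $T'$ by $p'$. The result is a tree with slack $p-1/p'$.

A tree is *closed* if its slack is $0$. Its *mass* and *defect* are
$$\mu(T)=\sum_v\phi_v,\qquad\delta(T)=\xi^2\sum_{\ell_v=\xi}\phi_v^2-\sum_{\ell_v=\eta}\phi_v^2 .$$

The second rule produces a tree with

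$$\text{mass }\ \mu(T)+\mu(T')/p'\qquad\text{and defect }\ \delta(T)+\delta(T')/p'^2.\tag{4}$$

By induction, a tree with slack $p$ satisfies

$$(\ell_v+n_v)\phi_v-\sum_{v'\sim v}\phi_{v'}=\begin{cases}p&\text{if $v$ is the root,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

Our goal is a closed tree whose mass is bounded above, and whose defect is bounded below, by positive constants independent of $\xi$.

We call a number *a slack* if it is the slack of some tree. All slacks lie in $K$. Write
$$[p_1]=p_1,\qquad[p_1,\dots,p_k]=p_1-\frac1{[p_2,\dots,p_k]},\qquad\langle y\rangle=1+\frac1y .$$
Suppose that the $p_j$ are slacks and that all *tails* $[p_j,\dots,p_k]$ with $j\ge2$ are positive. Chaining the trees then shows that $[p_1,\dots,p_k]$ is a slack.

For example, each $n\in[0:6]$ equals $[\xi+n,\eta]$, with mass $1+\xi<3$ and defect $0$. Likewise $\frac32=[2,2]$, with mass less than $5$ and defect $0$. We always use these trees for these numbers.

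For $y,\kappa,s,\gamma,p>0$ and real $q$, direct computation gives the following identities, in which all tails are positive:

$$[2,\langle y\rangle]=\langle y+1\rangle,\tag{6}$$
$$[1+\kappa,\ 1+1/\kappa,\ \langle y\rangle]=\big\langle(y+1+\kappa)/\kappa^2\big\rangle,\tag{7}$$
$$[1+2/s,\ s,\ 1+2/s,\ \langle y\rangle]=\langle y+1+s\rangle,\tag{8}$$
$$[q+\gamma,\ 1/\gamma,\ \gamma+p]=q-\gamma^2/p.\tag{9}$$

### 3.2 Digit expansions and rational slacks

**Lemma 2.** *Let $y\in[1,2)$ and $y_k=1+4^ky-\lfloor4^ky\rfloor$. If a tree $T$ has slack $\langle y_k\rangle$, then some tree $T'$ has slack $\langle y\rangle$ and satisfies*
$$\mu(T')\le200+2^{1-k}\mu(T),\qquad|\delta(T')|\le4^{1-k}|\delta(T)|.$$

*Proof.* We have $y_0=y$ and $y_i=(y_{i+1}+j+3)/4$ for a digit $j\in[0:3]$. By (6), and (7) with $\kappa=2$,
$$\langle y_i\rangle=[3,\tfrac32,\underbrace{2,\dots,2}_{j},\langle y_{i+1}\rangle].$$
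The tails are the numbers $\langle y_{i+1}+l\rangle>1$ for $l\in[0:j]$, together with $\frac12+1/(y_{i+1}+j+1)$. Their product is $2y_i/y_{i+1}$.

The new pieces in this chain have defect $0$. There are at most five of them, each has mass less than $5$, and each is scaled by at most $2$. So they add mass at most $50$.

Now concatenate the chains for $i\in[0:k-1]$ and finish with $T$. The subtree representing $\langle y_i\rangle$ is scaled by $2^{-i}y_i/y_0\le2^{1-i}$. Both bounds follow from (4). ∎

**Lemma 3.** *There is a constant $C$ such that, for every rational $r\in[0,4]$, the numbers $r$, $\xi+r$ and $\eta+r$ are slacks of trees of mass at most $C$.*

*Proof.* Let $Y,Y'\in(2,3)$ be dyadic rationals. For $y=Y-1$ we have $y_k=1$ for large $k$, and $\langle1\rangle=2$. By Lemma 2, $\langle Y-1\rangle$ is a slack with bounded mass. Hence so are, in turn,
$$\frac1Y=[1,\langle Y-1\rangle],\qquad Y=\Big[5,\frac1{5-Y}\Big],$$
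$$\frac1Y+\frac1{Y'}=2-\frac1{\langle Y-1\rangle}-\frac1{\langle Y'-1\rangle},\qquad\frac{Y^2}{Y+Y'}=\Big[Y,\frac1Y+\frac1{Y'}\Big].$$
The masses stay bounded because each attached tree has slack at least $\frac13$.

Let $h\in[\frac35,\frac65]$ be rational. The function $Y\mapsto hY^2-Y$ increases on $[2,3]$. It is below $3$ at $Y=2$ and above $2$ at $Y=3$, so it maps some open subinterval into $(2,3)$. In that subinterval choose a dyadic $Y$ whose numerator is divisible by the denominator of $h$. Then $Y'=hY^2-Y$ is dyadic, and $Y^2/(Y+Y')=1/h$. Thus $1/h$ is a slack with bounded mass.

Finally, write $r=n-2h$ with $n=\lceil r+\frac65\rceil\le6$, so that $h\in[\frac35,\frac65]$. Attach two trees of slack $1/h$ to the tree for $n$, $\xi+n$ or $\eta+n$. ∎

### 3.3 Controlling the conjugates

Let $\sigma$ range over the embeddings of $K$ into $\mathbb C$, one from each conjugate pair, and let $\iota$ be the inclusion $K\subset\mathbb R$. Put $K_\sigma=\mathbb R$ for real $\sigma$ and $K_\sigma=\mathbb C$ otherwise.

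We regard $K$ as a subset of $K_{\mathbb R}=\prod_\sigma K_\sigma$ through $p\mapsto(\sigma p)_\sigma$. Every $\mathbb Q$-basis of $K$ is an $\mathbb R$-basis of $K_{\mathbb R}$. Operations in $K_{\mathbb R}$ are coordinatewise, and real coefficients act on all coordinates alike. Positivity of an element of $K$ always refers to $\iota$.

We first realize all elements of $K$ in one open set. We then move that set to where it is needed. Constants in this subsection may depend on $\xi$.

**Lemma 4.** *There is a nonempty open set $O\subset K_{\mathbb R}$, with $0<o_\iota<1$ for all $o\in O$, such that the numbers $1/o$ with $o\in O\cap K$ are slacks of trees of bounded mass.*

*Proof.* Choose $\kappa\in\{\xi,\xi+1\}$ with nonzero trace over $\mathbb Q$. Then $\mathbb Q(\kappa^2)=K$. Indeed, otherwise $\kappa$ would have trace zero over $\mathbb Q(\kappa^2)$, and hence over $\mathbb Q$.

Both $1+\kappa$ and $1+1/\kappa$ are slacks. For $\kappa=\xi$ they come from single vertices. For $\kappa=\xi+1$ they are $\xi+2$ and $[2,\eta+1]$.

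Let $d=[K:\mathbb Q]$. Start from $\langle1\rangle=2$ and apply (7) followed by (8), $d$ times, with rational parameters $s_j\in(1,2)$. By Lemma 3 we obtain the slacks $\langle y\rangle$ with
$$y=y_*+\sum_{j=0}^{d-1}s_j\kappa^{-2j},$$
where $y_*\in K$ is fixed and positive. Their masses are bounded. Indeed, the chain has fixed length, its pieces have bounded mass, and its tails are positive continuous functions of $(s_j)\in[1,2]^d$.

The powers $\kappa^{-2j}$ form a basis of $K$. So these numbers $y$ are exactly the elements of $K$ in an open parallelepiped of $K_{\mathbb R}$. Remove the points having a coordinate equal to $-1$, and let $O$ be the image of the rest under $y\mapsto y/(y+1)=1/\langle y\rangle$. ∎

**Lemma 5.** *The closure $Z$ of the set of slacks in $K_{\mathbb R}$ contains every point $u$ with $u_\iota=2$.*

*Proof.* Fix $\sigma\ne\iota$. We first show that $Z$ contains every point that equals $2$ outside the coordinate $\sigma$.

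Choose $\ell\in\{\xi,\eta\}$ so that $\alpha=\sigma(\ell)$ satisfies $|\alpha|\le1$. For real $r,\gamma$ put
$$p(r,\gamma)=\ell+r-\frac{2\gamma^2\ell}{2+\ell}\in K_{\mathbb R}.$$
Let $r_0=|\alpha|^2/2\in(0,\frac12]$ and $\gamma_0=|1+\alpha/2|\in[\frac12,\frac32]$. The $\sigma'$-coordinate of $p(r_0,\gamma_0)$ is
$$\frac{(\sigma'\ell-\alpha)(\sigma'\ell-\bar\alpha)}{2+\sigma'\ell}.$$
Since $\ell$ generates $K$, this vanishes only for $\sigma'=\sigma$. It is positive for $\sigma'=\iota$. Moreover, the derivative of $(r,\gamma)\mapsto p(r,\gamma)_\sigma$ at $(r_0,\gamma_0)$ maps onto $K_\sigma$, because $\alpha/(2+\alpha)$ is non-real whenever $\alpha$ is.

For rational $(r,\gamma)$ near $(r_0,\gamma_0)$, the number $p=p(r,\gamma)$ is positive. By (9) and Lemma 3,
$$\langle1/p\rangle=1+p=\big[\ell+1+r+\gamma,\ 1/\gamma,\ 1/\ell+\tfrac12+\gamma\big]$$
is a slack. Applying (7) with $\kappa=2$ repeatedly shows that $\langle1+4^{-k}(1/p-1)\rangle$ is a slack for every $k$.

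Given $\zeta\in K_\sigma\setminus\{0,-1\}$, surjectivity of the derivative provides rational $(r_k,\gamma_k)\to(r_0,\gamma_0)$ with $4^kp(r_k,\gamma_k)_\sigma\to1/\zeta$. The corresponding slacks converge to $\langle1+\zeta\rangle$ at $\sigma$ and to $2$ at every other coordinate. The numbers $\langle1+\zeta\rangle$ are dense in $K_\sigma$, so the first claim follows.

We now add one coordinate at a time. If $p,p'\in Z$ have no zero coordinate and $p_\iota=p'_\iota=2$, then $3-1/p-1/p'\in Z$. Suppose that $Z$ contains all points equal to $2$ outside a set $\Sigma\not\ni\iota$, and let $\sigma\notin\Sigma\cup\{\iota\}$.

Let $u$ equal $2$ outside $\Sigma\cup\{\sigma\}$ and have no coordinate equal to $\frac52$. Define $p$ to be $1/(\frac52-u)$ on $\Sigma$ and $2$ elsewhere. Define $p'$ in the same way with $\{\sigma\}$ in place of $\Sigma$. Then $u=3-1/p-1/p'\in Z$. Since $Z$ is closed, the restriction concerning $\frac52$ can be dropped, and the induction is complete. ∎

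**Lemma 6.** *Every $u\in K_{\mathbb R}$ with $u_\iota\in[\frac32,2]$ has a neighbourhood in which all elements of $K$ are slacks of trees of bounded mass.*

*Proof.* Since $O$ is open, we can choose $o\in O$ such that $r=\frac12+u_\iota+o_\iota$ is rational and $r-u-o$ has no zero coordinate. Note that $r\in(2,\frac72)$.

The point $1/(r-u-o)$ has $\iota$-coordinate $2$. By Lemma 5 there is a slack $p>0$ so close to it that $r-1/p-u\in O$. For every $u'\in K$ near $u$, the number $o'=r-1/p-u'$ then lies in $O\cap K$.

Attach a tree of slack $1/o'$ from Lemma 4 to one fixed tree of slack $[r,p]$. The result has slack $u'$. Its mass is bounded by (4), since $0<o'<1$. ∎

### 3.4 Closing the tree

The bound in Lemma 6 depends on $\xi$, but Lemma 2 damps it by an arbitrarily small factor.

**Proposition 1.** *For every algebraic $\xi\in(1,\frac54]$ there is a closed tree $T_0$ with $\mu(T_0)\le300$ and $\delta(T_0)\ge\frac12$.*

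*Proof.* Define $y_k$ as in Lemma 2, with $y=\xi$. For $\sigma\ne\iota$ we have $4^{-k}\sigma(y_k)\to\sigma(\xi)-\xi\ne0$, so $\sigma(\langle y_k\rangle)\to1$. At $\iota$ we have $\langle y_k\rangle\in(\frac32,2]$.

A subsequence of $\langle y_k\rangle$ therefore converges in $K_{\mathbb R}$ to a point covered by Lemma 6. So for infinitely many $k$, the number $\langle y_k\rangle$ is the slack of a tree whose mass, and hence whose absolute defect, is bounded independently of $k$. For a large such $k$, Lemma 2 gives a tree $T'$ with slack $\langle\xi\rangle$, mass at most $201$, and $|\delta(T')|\le\frac14$.

Let $T_0$ be the chain $[\xi+1,1,\langle\xi\rangle]=0$, whose first piece is a single vertex of type $\xi$. Its other two pieces are scaled by $1+\xi$ and by $\xi$. Hence
$$\mu(T_0)\le1+(1+\xi)^2+201\xi<300,\qquad\delta(T_0)\ge\xi^2-\xi^2/4>\tfrac12 .\qquad∎$$

## 4 One more scenario leads to all large algebraic numbers

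### 4.1 From trees to scenarios

Assume $m\ge t+1$, so that $m\ge3$. For $\xi\in(1,\frac54]$ and $\eta=1/\xi$, set

$$a=\frac1{7+\xi},\qquad b=1-2a(\xi-\eta),\qquad c=\frac{t-a-b}{m-2}.\tag{10}$$

Since $0<\xi-\eta<\frac12$, we have $1-a<b<1$. Together with $2\le t\le m-1$, this gives $0<c<1$. We will apply Lemma 1 with $(a_1,\dots,a_m)=(a,b,c,\dots,c)$.

A *component* consists of adjacency matrices $\mathsf B_1,\dots,\mathsf B_m$ on a common vertex set and a vector $\mathbf z\ge0$, such that $\mathsf M\succeq0$ and $\mathsf M\mathbf z=\mathbf e$. Its loads need not be equal. Its *size* is $\mathbf e^\top\mathbf z$. Sizes and loads add under disjoint unions.

A single vertex is a component of size $1$ with zero loads. An *$i$-pair* consists of two vertices joined in $\mathsf B_i$ only. It has size $2/(1+a_i)$, and its only nonzero load is $q_i=2/(1+a_i)^2$.

The next result provides components of fixed size whose loads have two degrees of freedom. Put $\varepsilon=10^{-7}$, and call $(P,S)\in\mathbb R^2$ *admissible for $\xi$* if

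$$0<S<\varepsilon,\qquad0<\xi^2P-S<\varepsilon S.\tag{11}$$

It is essential that this condition is open in $(\xi,P,S)$ and does not involve the arithmetic of $\xi$.

**Proposition 2.** *If $\xi$ is algebraic and $(P,S)$ is admissible for $\xi$, then there is a component of size $1/a$ with loads*

$$q_1=\frac1a\Big(\frac1a-P-\frac{1+b}2S\Big),\qquad q_2=\frac S2,\qquad q_3=\dots=q_m=0.\tag{12}$$

*Proof.* Take the forest consisting of $T_0$ and $k$ copies $T_1,\dots,T_k$ of the closed tree $[\xi,\eta]$. The latter has weights $1$ and $\xi$, and defect $0$. We choose $k$ below.

*Step 1: a singular matrix.* Form a graph $H$ by replacing each vertex $v$ of the forest by eight *nodes*, which inherit its type and weight. Put a $(6-n_v)$-regular graph on these eight nodes. Replace each forest edge by a perfect matching between the corresponding sets of nodes.

Let $\mathsf L=\operatorname{diag}(6+\ell_g)-\mathsf A_H$, where $g$ runs over the nodes. By (5), $\mathsf L$ annihilates the weight vector of each tree. Consequently
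$$\mathbf y^\top\mathsf L\mathbf y=\sum_{\{g,h\}\in E(H)}\phi_g\phi_h\Big(\frac{y_g}{\phi_g}-\frac{y_h}{\phi_h}\Big)^2\ge0 .$$

*Step 2: a kernel vector.* Multiply the weights over $T_j$ by $\lambda_j\ge0$, and call the resulting kernel vector $\mathbf s$. We choose the $\lambda_j$ so that
$$\mathbf e^\top\mathbf s=\frac1a,\qquad\sum_{\ell_g=\xi}s_g^2=P,\qquad\sum_{\ell_g=\eta}s_g^2=S .$$

Define $\lambda_0$ by $8\lambda_0^2\delta(T_0)=\xi^2P-S$. The other trees have defect $0$, so the second equation will follow from the third. By (11) and Proposition 1, $8\lambda_0^2<2\varepsilon S$. Hence $T_0$ contributes at most $8\lambda_0^2\cdot300^2<S/2$ to the third sum, and at most $8\lambda_0\cdot300<1$ to the first.

It remains to solve
$$8(1+\xi)\sum_{j\ge1}\lambda_j=R,\qquad8\xi^2\sum_{j\ge1}\lambda_j^2=S',$$
where $R>7$ and $0<S'<\varepsilon$. The first equation prescribes $\sum_{j\ge1}\lambda_j=\Lambda$ for some $\Lambda>\frac7{18}$. Subject to it, $\sum_{j\ge1}\lambda_j^2$ takes every value in $[\Lambda^2/k,\Lambda^2]$. Since $8\xi^2\Lambda^2>1$, a solution exists for large $k$.

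*Step 3: the scenarios.* Replace each node of type $\xi$ by one vertex and each node of type $\eta$ by two vertices. Define the matrices as follows.

- In $\mathsf B_1$, join two vertices if they belong to distinct nodes that are not adjacent in $H$.
- In $\mathsf B_2$, join the two vertices of each node of type $\eta$.
- Let $\mathsf B_i=0$ for $i\ge3$.

For a vector $\mathbf x$ on the vertices, let $\mathbf y$ be its vector of node sums, and let $x'_g,x''_g$ be its entries in a node $g$ of type $\eta$. By (10), $1=a(7+\xi)$ and $\frac{1+b}2=a(7+\eta)$. Comparing coefficients gives

$$\mathbf x^\top\mathsf M\mathbf x=a(\mathbf e^\top\mathbf y)^2+a\,\mathbf y^\top\mathsf L\mathbf y+\frac{1-b}2\sum_{\ell_g=\eta}(x'_g-x''_g)^2.\tag{13}$$

Thus $\mathsf M\succeq0$. Obtain $\mathbf z$ by dividing each $s_g$ equally among the vertices of $g$. Polarizing (13) gives $\mathbf x^\top\mathsf M\mathbf z=a(\mathbf e^\top\mathbf y)(\mathbf e^\top\mathbf s)=\mathbf e^\top\mathbf x$ for all $\mathbf x$. Hence $\mathsf M\mathbf z=\mathbf e$.

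Finally, $q_2=S/2$ and $\|\mathbf z\|^2=P+S/2$. The formula for $q_1$ follows from $1/a=\mathbf z^\top\mathsf M\mathbf z=\|\mathbf z\|^2+aq_1+bq_2$. ∎

### 4.2 Balancing the loads

**Theorem 2.** *Let $\beta\ge0$ be algebraic and let $m\ge2\beta+3$. There is a number $w_0$ such that*
$$\Omega_\beta(m)\cap[w_0,\infty)=\mathbb A\cap[w_0,\infty).$$

*Proof.* We already know that $\Omega_\beta(m)\subseteq\mathbb A$. With $q_1$ given by (12), consider the equations

$$q_1=\frac S2+\frac{2\rho_2}{(1+b)^2}=\frac{2\rho_3}{(1+c)^2}.\tag{14}$$

For each real $\xi\in(1,\frac54)$, they define an affine bijection between $(P,S)$ and $(\rho_2,\rho_3)$. This bijection and its inverse depend continuously on $\xi$. For admissible $(P,S)$ we have $q_1>1>S$, so that $\rho_2,\rho_3>0$.

The admissible pairs for $\xi=\frac98$ form a nonempty open set. We can therefore fix positive rationals $\rho_2,\rho_3$ corresponding to one of them. By continuity, there is an open interval $J\subset(1,\frac54)$ such that the solution $(P,S)$ of (14) is admissible for every $\xi\in J$.

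Let $\xi\in J$ be algebraic, let $j\ge0$ be an integer, and let $k$ be a positive integer with $k\rho_2,k\rho_3\in\mathbb Z$. Form the disjoint union of

- $k$ copies of the component from Proposition 2,
- $k\rho_2$ copies of a $2$-pair,
- $k\rho_3$ copies of an $i$-pair for each $i\in[3:m]$,
- $j$ single vertices.

By (14), all loads are equal. Take the complements of the resulting graphs as scenarios. Lemma 1 gives
$$j+kW(\xi)\in\Omega_\beta(m),\qquad\text{where}\quad W(\xi)=7+\xi+\frac{2\rho_2}{1+b}+\frac{2(m-2)\rho_3}{1+c}.$$

By (10), $W$ is a rational function with coefficients in $\mathbb Q(\beta)$, and it is continuous on $J$. It is not constant. Indeed, as $\xi\to+\infty$ we have $1+b=2(7+\eta)/(7+\xi)>0$ and $c\to(t+1)/(m-2)$, so $W(\xi)\to+\infty$.

Fix $k$ so large that $kW(J)$ contains an interval $[w_0,w_0+1]$. Every algebraic $w\ge w_0$ equals $j+kW(\xi)$ for some integer $j\ge0$ and some $\xi\in J$. This $\xi$ is a root of a nonzero polynomial with algebraic coefficients, so it is algebraic. Hence $w\in\Omega_\beta(m)$. ∎

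### 4.3 Arbitrarily many scenarios

Without a bound on $m$, the half-line can start at $1$. The reason is that many scenarios can simulate rational entries.

**Lemma 7.** *Let $\beta\ge0$ be rational. Let $\mathsf Q_1,\dots,\mathsf Q_k$ be rational symmetric matrices of order $d$ with entries in $(0,1)$. Then some $\mathcal U$ satisfies*
$$\frac1{\omega_\beta(\mathcal U)}=\min_{\mathbf y\in\Delta^{[1:d]}}\max_i\mathbf y^\top\mathsf Q_i\mathbf y .$$

*Proof.* Take $d$ blocks of $N$ vertices. For $\mathsf Q\in\{\mathsf Q_1,\dots,\mathsf Q_k\}$, let $\mathcal B(\mathsf Q)$ consist of the adjacency matrices of all graphs with $N^2Q_{jl}/t$ edges between blocks $j\ne l$ and $(N^2Q_{jj}-N)/(2t)$ edges inside block $j$. These sets are nonempty if $N$ is large and sufficiently divisible. Use all their members as the matrices $\mathsf B_i$.

Let $\mathbf x\in\Delta^V$ have blocks $\mathbf x^j$ with sums $y_j$. The average of $\|\mathbf x\|^2+t\,\mathbf x^\top\mathsf B\mathbf x$ over $\mathsf B\in\mathcal B(\mathsf Q)$ is
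$$\mathbf y^\top\mathsf Q\mathbf y+\sum_j\Big(1-\frac{NQ_{jj}-1}{N-1}\Big)\Big(\|\mathbf x^j\|^2-\frac{y_j^2}N\Big)\ \ge\ \mathbf y^\top\mathsf Q\mathbf y .$$
Thus $\Phi(\mathbf x)\ge\max_i\mathbf y^\top\mathsf Q_i\mathbf y$. If $\mathbf x$ is constant on blocks, every $\mathsf B\in\mathcal B(\mathsf Q)$ gives exactly $\mathbf y^\top\mathsf Q\mathbf y$, and equality holds. ∎

**Theorem 3.** *For rational $\beta\ge0$ we have $\bigcup_m\Omega_\beta(m)=\mathbb A\cap[1,\infty)$. Equivalently, the values of the game (2) are exactly the algebraic numbers in $[\frac12,1)$.*

*Proof.* Game clique numbers are algebraic and at least $1$, and $1$ is attained. It remains to realize each algebraic $\nu\in(0,1)$ as $1/\omega_\beta(\mathcal U)$. For rational $\nu$, use Lemma 7 with $d=1$.

Otherwise, let $f$ be the minimal polynomial of $\nu$, of degree $d\ge2$. For small rational $h>0$, choose a rational $r$ with $\theta=(\nu-r)/h\in[0,\frac12]$. Expanding $f(r+h\theta)=0$ and dividing by $hf'(r)$ gives
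$$\theta=c_0+\sum_{j=2}^dc_j\theta^j$$
with rational coefficients. As $h\to0$, we have $c_j\to0$ for $j\ge2$, and $c_0$ stays bounded. We may thus assume that $2d\sum_{j\ge2}|c_j|\le1$.

On the simplex $\{\mathbf u\in\mathbb R^d_+:\mathbf e^\top\mathbf u\le1\}$, define
$$D(\mathbf u)=\max_{j<d}|u_{j+1}-u_1u_j|,\qquad g(\mathbf u)=D(\mathbf u)+\max\Big\{u_1,\ 2c_0+2\sum_{j\ge2}c_ju_j-u_1\Big\}.$$
The point $(\theta,\theta^2,\dots,\theta^d)$ is feasible and has $g=\theta$. If $u_1\ge\theta$, then $g(\mathbf u)\ge\theta$. If $u_1<\theta$, then $|u_j-\theta^j|\le d\,(D(\mathbf u)+\theta-u_1)$ for all $j$. The second entry of the maximum is then at least $\theta-D(\mathbf u)$, so again $g(\mathbf u)\ge\theta$. Hence $\min(r+hg)=\nu$.

The function $g$ is a maximum of finitely many rational quadratic polynomials whose coefficients stay bounded as $h\to0$. Homogenize them with the coordinate $1-\mathbf e^\top\mathbf u$ to obtain bounded symmetric matrices $\mathsf R_i$ of order $d+1$. All entries of $\mathsf Q_i=r\mathsf E+h\mathsf R_i$ tend to $\nu$, so they lie in $(0,1)$ for small $h$. Lemma 7 completes the proof. ∎

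## 5 Conclusion

The regularized clique game is exact against two scenarios. Against three, algebraicity is the only restriction on its large game clique numbers. A penalty $\beta$ with $2\beta\in\mathbb Z$ postpones this transition by exactly $2\beta$ scenarios. The effect does not come from a minimax gap: by Lemma 1, every instance built for Theorem 2 has a saddle point once the adversary may randomize.

Two questions remain open. First, if $2\beta$ is not an integer, exactly one value of $m$ lies strictly between $2\beta+2$ and $2\beta+3$. Theorem 1 shows that exactness fails there, but we have not determined $\Omega_\beta(m)$. Second, we have not optimized $w_0$, and we do not know the structure of $\Omega_0(3)$ below it.
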